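\documentclass[twoside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\mc{\mathcal}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\bT{{\bf T}}
\def\bN{{\bf N}}
\def\bB{{\bf B}}
\def\eps{\varepsilon}

\begin{document}

\title{The Closed Curve Problem for Filaments\\ up to Reparameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A plane curve $\phi$ determines a space curve, its filament, whose Bishop curvatures are the coordinates of $\phi$. We ask when $\phi$ can be reparameterized so that its filament is closed. For simple plane filaments, the answer is the four vertex theorem together with its converse. We answer the question in space for all smooth closed curves $\phi$ that avoid the origin and whose inflections and cusps have finite order. The only obstruction is a point $p$ about which the line from $p$ to $\phi(t)$ turns monotonically, either through a half turn, or through one full turn with $\phi$ missing $p$ and having a polar curve of nonnegative signed area. If there is no such point, then the filament can be made a simple closed curve. In particular, convex curves never close, which gives a four vertex theorem in space. Under the same nondegeneracy assumptions we also treat arbitrary total torsion, where $\phi$ is periodic only up to a rotation. There the problem is decided by the value of a convex program, apart from a nowhere dense borderline case. The proofs rest on a relaxation to curves in Euclidean spaces of all dimensions, and on the fact that its solutions can always be brought back to $\R^3$.
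\end{abstract}

\section{Introduction}

A filament plot \cite{strawn} draws a data point in two steps. The point is first sent to a closed plane curve $\phi$, which is a variant of an Andrews plot \cite{andrews}. The coordinates of $\phi$ then serve as the curvatures in Bishop's frame equations \cite{bishop}, and these produce a space curve. That curve rarely returns to its starting point. Strawn \cite{strawn} notes that closed filaments would reduce visual bias, and that producing them leads to the \emph{closed curve problem} of Efimov \cite{efimov} and Fenchel \cite{fenchel}: which curvature data belong to closed space curves?

In the plane, this problem has a complete answer once we give up control of the speed. A continuous function on the circle is the curvature of a simple closed plane curve, in some parameterization, exactly when it is a nonzero constant or has at least two local maxima and two local minima. Necessity is the four vertex theorem, and sufficiency is due to Gluck \cite{gluck} and Dahlberg \cite{dahlberg}. This paper establishes a counterpart for Bishop curvatures in space.

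\paragraph{Defining ``closable''.} We call $\phi$ \emph{closable} if it can be traversed at some positive speed so that its filament is a smooth closed curve. We do not prescribe the length of the filament. In classical terms, we prescribe the curvature $\kappa$ and the form $\tau\,ds$, where $\tau$ is the torsion. This leaves a whole function free to satisfy six closing conditions, so one might expect nearly every $\phi$ to be closable. In fact no oval is closable, even if the filament may cross itself.

\paragraph{Contributions.} All of our results concern \emph{admissible} curves $\phi$, which are smooth, avoid the origin, and have $\det(\phi',\phi'')$ vanishing only to finite order.
\begin{enumerate}
\item For any total torsion, we define a number $\mu(\phi)$ by a convex program. If $\mu(\phi)<1$, then the filament can be made simple and closed. If $\mu(\phi)>1$, then it cannot be closed. The remaining case is nowhere dense (Theorem \ref{thm:1}).
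\item When $\phi$ is itself closed, as it is in a filament plot, we give an explicit necessary and sufficient condition with no undecided case (Theorem \ref{thm:2}).
\item We deduce a four vertex theorem for closed space curves with total torsion in $2\pi\Z$. The space curve need not be simple or convex (Corollary \ref{cor:four}).
\item We deduce that each of the Andrews curves used in \cite{strawn} is closable if it avoids the origin and has a self-intersection (Corollary \ref{cor:andrews}).
\end{enumerate}

\paragraph{Organization of this paper.} Section \ref{sec:background} reviews earlier work, fixes notation, and outlines the argument. Section \ref{sec:main} states the theorems. Sections \ref{sec:relax} and \ref{sec:induce} prove Theorem \ref{thm:1}, and Section \ref{sec:anchor} proves Theorem \ref{thm:2}. Section \ref{sec:andrews} applies the result to Andrews plots, and Section \ref{sec:conclusion} lists what remains open.

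\section{Background and preliminaries}\label{sec:background}

\subsection{Closed curves with prescribed curvatures}

\paragraph{Fixed speed.} Arroyo, Garay, and Menc\'ia \cite{arroyo} determine when a periodic curvature function closes a plane curve after several periods. In space, Grinevich and Schmidt \cite{grinevich} express closure as a double point condition on the Bloch variety of an operator whose potential is Hasimoto's complex curvature, our $\phi$. Their criterion is exact, but it is stated through the solutions of the frame equations at one given speed.

\paragraph{Free speed.} The planar theory is surveyed in \cite{deturck}. In space, Ghomi \cite{ghomi} and Ghomi and Raffaelli \cite{raffaelli} show that prescribing just one of curvature and torsion is very flexible. For instance, every knot type contains curves of constant curvature and curves of constant torsion.

\paragraph{Vertices of space curves.} Sedykh \cite{sedykh} proves that the torsion of a convex space curve has four zeros, and Heil \cite{heil} gives a vertex theorem without convexity. These are necessary conditions. We are not aware of an earlier necessary and sufficient condition for Bishop curvatures up to reparameterization.

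\subsection{Filaments with variable speed}

We identify $\R^2$ with $\C$ and write $\det(z,w)=\mathrm{Im}(\bar zw)$. ``Periodic'' means of period $1$, and an integral without limits is taken over $t\in[0,1]$. A \emph{speed} is a positive, continuous, periodic function $v$. The filament $\gamma=\Gamma[\phi,v]$ of $\phi=\phi_1+i\phi_2$ is defined, up to a rigid motion, by
\begin{align}
\gamma'=v\bT,\qquad \bT'=v(\phi_1\bN_1+\phi_2\bN_2),\qquad \bN_j'=-v\phi_j\bT,\label{bishop}
\end{align}
where $(\bT,\bN_1,\bN_2)$ is a positive orthonormal frame. It is \emph{closed} if $\gamma$ is periodic. Bishop calls $\phi$ the \emph{normal development} of $\gamma$. The normal development of a closed curve is always periodic up to a rotation.

\begin{definition}
A smooth map $\phi:\R\to\C\setminus\{0\}$ is \emph{admissible} if $\phi(t+1)=e^{i\Theta}\phi(t)$ for some constant $\Theta\in\R$ and every zero of $\det(\phi',\phi'')$ has finite order.
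\end{definition}

The last condition holds for generic smooth curves, and for every real analytic curve that is not contained in a line. From now on $\phi$ is admissible.

\paragraph{Polar forms.} For each $p\in\C$ the zeros of $\phi-p$ have finite order, so
\begin{align}
\phi-p=re^{i\vartheta}\label{polar}
\end{align}
with $r$ and $\vartheta$ smooth and real. The function $r$ may change sign. If $\vartheta'$ vanished to infinite order at a point, then so would $\det(\phi',\phi'')$. Hence $\vartheta'$ has finitely many zeros in $[0,1]$. For $p=0$ we write
\begin{align*}
\phi=e^{i\theta}/\rho,\qquad \rho>0,\qquad a=\rho',\qquad b=\theta'.
\end{align*}
The functions $\rho,a,b$ are periodic, and $\det(\phi',\phi'')=(\rho b^3+a'b-ab')/\rho^3$. We give admissible curves the $C^\infty$ topology of the pair $(\rho,b)$. Admissibility is an open condition.

\paragraph{Osculating circles.} The Frenet frame is given by $\bN+i\bB=e^{-i\theta}(\bN_1+i\bN_2)$, and the center of curvature is $c=\gamma+\rho\bN$. Equations (\ref{bishop}) become
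\begin{align}
\bT'=\frac v\rho\bN,\qquad \bN'=-\frac v\rho\bT+b\bB,\qquad \bB'=-b\bN,\qquad c'=a\bN+\rho b\bB.\label{frenet}
\end{align}
Thus $\kappa=1/\rho$ and $\tau\,ds=b\,dt$. The filament is closed exactly when $c$ and the Frenet frame take the same values at $t=0$ and $t=1$. Where $b\neq0$, the last two equations show that $o=c+(a/b)\bB$ satisfies
\begin{align}
o'=q\bB,\qquad q=\rho b+(a/b)'=\rho^3b^{-2}\det(\phi',\phi'').\label{focal}
\end{align}
This is the classical equation for the center of the osculating sphere; see \cite{fuchs}.

\paragraph{Infinitesimal motions.} Each linear functional on the space of infinitesimal rigid motions of $\R^3$ corresponds to a unique field
\begin{align}
K(x)=K_0+f\times x\label{wrench}
\end{align}
such that its value on the rotation $x\mapsto\Omega\times(x-x_0)$ is $\langle K(x_0),\Omega\rangle$. If a moving frame solves $F'=FX$ in the group of rigid motions and $F(0)$ is fixed, then $\delta F(1)F(1)^{-1}=\int F\,\delta X\,F^{-1}$. So the variation of the final frame is the integral of the infinitesimal motions added along the way.

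\subsection{Summary of main results}

The speed does not appear in the last two equations of (\ref{frenet}). We therefore keep only those equations and treat $\bN$ as a control. We then relax the problem twice. First, we allow $|\bN|<1$, since a rapidly turning unit vector can have any average in the open unit disk. Second, we let the vectors lie in $\R^n$ for any $n$, which makes the problem convex. Theorem \ref{thm:1} shows that these relaxations lose nothing outside a borderline case.

For closed $\phi$, the relaxed problem always has a degenerate solution, which corresponds to $v=0$. Theorem \ref{thm:2} comes from deciding when this solution can be improved. That depends on a family of quadratic forms indexed by the points $p\in\C$, and Fourier series determine their signs.

\section{Main results}\label{sec:main}

Let $\mc V_n$ be the linear space of pairs $(B,N)$ of periodic maps into $\R^n$, with $B$ Lipschitz and $N$ bounded and measurable, that satisfy
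\begin{align}
B'=-bN\quad\text{almost everywhere},\qquad \int(aN+\rho bB)=0.\label{linear}
\end{align}

\begin{definition}
A \emph{relaxed loop} in $\R^n$ is a pair $(B,N)\in\mc V_n$ such that $|B|\equiv1$ and $B$ is not constant. We let $\mu(\phi)\in[0,\infty]$ be the infimum of $\Vert N\Vert_{L^\infty}$ over relaxed loops in all dimensions.
\end{definition}

A relaxed loop has $\langle B,N\rangle=0$ almost everywhere, because $b$ has finitely many zeros. The direct sum of two relaxed loops with weights $\sqrt\lambda$ and $\sqrt{1-\lambda}$ is a relaxed loop. Thus $\mu(\phi)^2$ is the value of a convex program whose unknown is the Gram kernel of $(B,N)$.

The dual program searches for a weighted Wirtinger inequality. Let $\Lambda(\phi)$ be the supremum of all $\lambda$ for which there are $u,g\in L^\infty([0,1])$ with $u\geq0$, $\int u=1$, and
\begin{align}
\int(u\nu^2+g\beta\nu)\geq\lambda\int\beta^2\quad\text{for all }(\beta,\nu)\in\mc V_1.\label{wirtinger}
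\end{align}

\begin{theorem}\label{thm:1}
Let $\phi$ be admissible.
\begin{enumerate}
\item If $\mu(\phi)<1$, then $\Gamma[\phi,v]$ is a simple closed curve for some smooth speed $v$.
\item If $\mu(\phi)>1$, then $\Gamma[\phi,v]$ is not closed for any speed $v$.
\item If $\int\rho b\neq0$, then $\mu(\phi)^2=\Lambda(\phi)$.
\end{enumerate}
Moreover, the curves with $\mu(\phi)=1$ are nowhere dense among admissible curves.
\end{theorem}

Now suppose that $\phi$ is periodic. In the polar form (\ref{polar}) we then have $\vartheta(t+1)=\vartheta(t)+k\pi$ for an integer $k$ that depends on $p$. If $\vartheta$ is monotone, then it is strictly monotone and may serve as the independent variable.

\begin{definition}
The point $p$ is an \emph{anchor} of the periodic curve $\phi$ if $\vartheta$ is monotone and one of the following holds:
\begin{enumerate}
\item[(a)] $|k|=1$;
\item[(b)] $|k|=2$, $r$ has no zeros, and the Fourier coefficients of $H=1/|r|$, as a $2\pi$-periodic function of $\vartheta$, satisfy
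\begin{align}
\sum_{j\in\Z}(1-j^2)|\widehat H(j)|^2\geq0.\label{area}
\end{align}
\end{enumerate}
\end{definition}

In case (a), the curve passes through $p$. In case (b), it is star-shaped about $p$ and $H$ is the support function of its polar curve. The sum in (\ref{area}), which may be $-\infty$, is the signed area of that polar curve divided by $\pi$.

\begin{theorem}\label{thm:2}
For a periodic admissible curve $\phi$, the following are equivalent:
\begin{enumerate}
\item $\Gamma[\phi,v]$ is closed for some speed $v$;
\item $\Gamma[\phi,v]$ is a simple closed curve for some smooth speed $v$;
\item $\phi$ has no anchor.
\end{enumerate}
\end{theorem}

It follows that closability is unchanged when a periodic admissible curve is translated to another admissible position, although translation is not a symmetry of (\ref{bishop}).

\begin{corollary}\label{cor:four}
Suppose that a closed space curve has an admissible normal development and total torsion in $2\pi\Z$. Then, for some constant $\alpha$, its normal curvature in the direction $\cos\alpha\,\bN_1+\sin\alpha\,\bN_2$ has at least four critical points.
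\end{corollary}

\begin{proof}
The normal development $\phi$ is periodic, and these normal curvatures are the functions $\langle\phi,e^{i\alpha}\rangle$. If each has at most three critical points, then each takes every value at most twice. Every line then meets $\phi$ at most twice, so $\phi$ is a convex curve traversed once. For an interior point $p$, the function $H$ is the support function of the polar body, which has positive area. Hence $p$ is an anchor, contrary to Theorem \ref{thm:2}.
\end{proof}

\begin{example}
Let $\phi(t)=e^{i\Theta t}$ with $\Theta>0$. This prescribes curvature $1$, positive torsion, and total torsion $\Theta$. Here (\ref{linear}) says that $B'=-\Theta N$ and $\int B=0$. Wirtinger's inequality gives $\mu(\phi)\geq2\pi/\Theta$, and a great circle attains this bound. When $\Theta=2\pi$ the origin is an anchor. So $\phi$ is closable exactly when $\Theta>2\pi$.
\end{example}

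\section{Relaxed loops in three dimensions}\label{sec:relax}

This section removes the extra dimensions and proves the duality formula. Fix $m>0$ and a unit vector $e\in\R^n$, where $n\geq3$. For a measurable control $U:[0,1]\to\R^n$ with $|U|\leq m$, consider
\begin{align}
B'=-bN,\qquad c'=aN+\rho bB,\qquad z'=\langle B,e\rangle,\qquad N=U-\langle U,B\rangle B,\label{control}
\end{align}
with $B(0)=e$, $c(0)=0$, and $z(0)=0$. Solutions have $|B|\equiv1$ and $|N|\leq m$. Given $\zeta\in\R$, put
\begin{align*}
J_\zeta(U)=|B(1)-e|^2+|c(1)|^2+(z(1)-\zeta)^2.
\end{align*}
If $J_\zeta(U)=0$, then $(B,N)\in\mc V_n$, and $B$ is constant exactly when $\zeta=1$.

We use two standard facts from control theory \cite{agrachev}. First, in a system that is affine in the control, weak convergence of uniformly bounded controls implies uniform convergence of the trajectories. The second fact is Pontryagin's principle with a free endpoint. Suppose that $U$ minimizes $J(x(1))+\int R(U)$ for a smooth system $x'=F(t,x,U)$ with $x(0)$ fixed. Then $U(t)$ minimizes $\langle P,F\rangle+R$ over the control set for almost every $t$, where $P'=-\partial_x\langle P,F\rangle$ and $P(1)=\nabla J(x(1))$.

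\begin{lemma}\label{lem:flat}
If the infimum of $J_\zeta$ over all dimensions and all controls with $|U|\leq m$ is zero, then $J_\zeta(U)=0$ for some such control in $\R^3$.
\end{lemma}

\begin{proof}
Given $\eps>0$, choose a dimension in which $J_\zeta$ takes a value below $\eps$. By weak compactness, $J_\zeta(U)+\eps\int|U|^2$ has a minimizer in that dimension. This minimizer has $J_\zeta(U)\leq(1+m^2)\eps$.

The costates of $c$ and $z$ are the constants $f=2c(1)$ and $\lambda=2(z(1)-\zeta)$. Let $\Pi$ be the costate of $B$, and set $S=af-b\Pi$. Almost everywhere, $U$ minimizes $\langle S-\langle S,B\rangle B,U\rangle+\eps|U|^2$ over the ball of radius $m$. Therefore
\begin{align*}
U=-\alpha\,(S-\langle S,B\rangle B)
\end{align*}
for a measurable scalar $\alpha(t)\in(0,1/(2\eps)]$. The costate equation is
\begin{align*}
\Pi'=\langle U,B\rangle S+\langle S,B\rangle U-\rho bf-\lambda e,\qquad \Pi(1)=2(B(1)-e).
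\end{align*}
So $B'$ and $\Pi'$ are linear combinations of $B,\Pi,f,e$ with bounded scalar coefficients.

Let $L$ be a three-dimensional subspace containing $e$, $f$, and $B(1)$. The components of $B$ and $\Pi$ orthogonal to $L$ solve a homogeneous linear system and vanish at $t=1$. Hence they vanish identically, and $U$ takes its values in $L$. Since $\eps$ was arbitrary, the infimum of $J_\zeta$ in $\R^3$ is zero. It is attained by weak compactness.
\end{proof}

\begin{lemma}\label{lem:three}
If $\mu(\phi)<m$, then there is a relaxed loop in $\R^3$ with $|N|\leq m$.
\end{lemma}

\begin{proof}
A relaxed loop in $\R^n$ with $|N|\leq m$ solves (\ref{control}) with $U=N$ and $e=B(0)$. It has $J_\zeta=0$ for $\zeta=\int\langle B,e\rangle<1$. Now apply Lemma \ref{lem:flat}.
\end{proof}

\begin{lemma}\label{lem:dual}
If $\int\rho b\neq0$, then $\mu(\phi)^2=\Lambda(\phi)$.
\end{lemma}

\begin{proof}
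Summing (\ref{wirtinger}) over the coordinates of a relaxed loop gives $\lambda\leq\int u|N|^2\leq\Vert N\Vert_{L^\infty}^2$. Thus $\Lambda\leq\mu^2$. The choice $u=1$, $g=0$ shows that $\Lambda\geq0$.

Suppose that $m>0$ and $m^2>\Lambda$. Let $\mc C\subset\R\times L^1\times L^1$ consist of the triples
\begin{align*}
\Big(\int|B|^2,\ \langle B,N\rangle,\ |N|^2+s\Big),\qquad (B,N)\in\bigcup_n\mc V_n,\quad 0\leq s\in L^1.
\end{align*}
Direct sums show that $\mc C$ is a convex cone. If $(1,0,m^2)$ is outside its closure, then the Hahn--Banach theorem gives $\lambda\in\R$ and $g,u\in L^\infty$ such that (\ref{wirtinger}) holds, $u\geq0$, and $\lambda>m^2\int u$. After adding a small positive constant to $u$ and rescaling, we have $\int u=1$ and $\lambda>m^2$. This contradicts $m^2>\Lambda$.

So there are pairs $(B_j,N_j)$ satisfying (\ref{linear}) such that $\int|B_j|^2\to1$, while $\langle B_j,N_j\rangle$ and $(|N_j|^2-m^2)_+$ tend to zero in $L^1$. Since $(|B_j|^2)'=-2b\langle B_j,N_j\rangle$, we have $|B_j|\to1$ uniformly. Let $U_j$ be the nearest point to $N_j$ in the ball of radius $m$. Then $U_j-N_j$ and $\langle U_j,B_j\rangle$ tend to zero in $L^1$. Hence $B_j$ solves the first equation of (\ref{control}), with control $U_j$, up to an error tending to zero in $L^1$.

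By Gronwall's inequality, whose constants do not depend on the dimension, the exact solution starting at $e=B_j(0)/|B_j(0)|$ differs from $B_j$ by $o(1)$ uniformly. Its endpoint therefore has $B(1)-e\to0$ and $c(1)\to0$. Along a subsequence $z(1)$ converges to some $\zeta$. Lemma \ref{lem:flat} now gives $(B,N)\in\mc V_3$ with $|B|\equiv1$ and $|N|\leq m$. If $B$ were constant, then $N=0$ and (\ref{linear}) would give $\int\rho b=0$. Thus $\mu\leq m$.
\end{proof}

\subsection{Discussion}

Lemma \ref{lem:flat} follows a strategy from the theory of bar frameworks, where one optimizes in a high dimension and uses the resulting equilibrium stress to flatten the configuration \cite{belk,belk2}. Here the dimension three appears because just three vectors enter the boundary conditions.

\section{Inducing closed filaments from relaxed loops}\label{sec:induce}

This section completes the proof of Theorem \ref{thm:1}. For a bounded measurable control $\xi=\xi_1+i\xi_2$, let a point $c$ and a positive orthonormal frame $(E_1,E_2,B)$ evolve by
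\begin{align}
E_j'=b\xi_jB,\qquad B'=-bN,\qquad c'=aN+\rho bB,\qquad N=\xi_1E_1+\xi_2E_2.\label{frames}
\end{align}
Every relaxed loop in $\R^3$ comes from such a control $\xi^0$, with $|\xi^0|=|N|$. To see this, solve $E_j'=b\langle N,E_j\rangle B$ and put $\xi^0_j=\langle N,E_j\rangle$. At time $1$, both $c$ and $B$ have returned to their initial values. Turning $(E_1(1),E_2(1))$ through some angle $\alpha_0$ then restores the whole initial state.

\begin{lemma}\label{lem:regular}
Let $\xi^0$ come from a relaxed loop in $\R^3$. There are bounded controls $\xi^1,\dots,\xi^5$ with the following property. Let $G(\lambda,\alpha)$ be the final state for the control $\xi_\lambda=\xi^0+\sum_j\lambda_j\xi^j$, with $(E_1,E_2)$ then turned through the angle $\alpha$. Then $G$ is a local diffeomorphism at $(0,\alpha_0)$.
\end{lemma}

\begin{proof}
At a time when $b\neq0$, changing $N$ by $Z\perp B$ adds the infinitesimal motion
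\begin{align*}
x\mapsto b(Z\times B)\times(x-c)+aZ=b(Z\times B)\times(x-o),\qquad o=c+(a/b)B.
\end{align*}
These are all the rotations about axes through $o$ that are orthogonal to $B$. Changing $\alpha$ adds a rotation about the line $c(1)+\R B(1)$. The space of states has dimension six, so it suffices to show that a functional (\ref{wrench}) annihilating all of these motions is zero.

Such a functional satisfies $K(o)=\chi B$ wherever $b\neq0$. Here $\chi=\langle K(c),B\rangle$ is Lipschitz on $[0,1]$, and $\chi(1)=0$. Equation (\ref{focal}) also holds for (\ref{frames}), so differentiation gives
\begin{align*}
q\,f\times B=\chi'B+\chi B'\quad\text{almost everywhere}.
\end{align*}
The component along $B$ shows that $\chi'=0$, so $\chi\equiv0$. Since $q$ has finitely many zeros, $f\times B\equiv0$. The unit vector $B$ is continuous and not constant, so $f=0$. Finally $K_0=K(o)=0$.
\end{proof}

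By Brouwer's theorem, on any small closed ball $D$ about $(0,\alpha_0)$, each continuous map that is uniformly close enough to $G$ also takes the value $G(0,\alpha_0)$.

We first close the filament with a rough speed. The roughness will let us remove its double points.

\begin{lemma}\label{lem:close}
If $\mu(\phi)<1$, then $\Gamma[\phi,v_0]$ is closed for some nowhere differentiable speed $v_0$.
\end{lemma}

\begin{proof}
Use Lemmas \ref{lem:three} and \ref{lem:regular}, and take $D$ so small that $|\xi_\lambda|\leq m<1$ on $D$. Multiply $\xi^0,\dots,\xi^5$ by a common cutoff and mollify them. This preserves the bound $m$ and changes $G$ as little as we like. So we may assume that the controls $\xi_\lambda$ are smooth and vanish near $0$ and $1$.

For a large integer $M$, put $\omega=2\pi M+\alpha$ and $\sigma=\omega t+2\arg(1+\xi_\lambda e^{-i\omega t})$. Then
\begin{align*}
e^{i\sigma}=\frac{e^{i\omega t}+\xi_\lambda}{1+\bar\xi_\lambda e^{i\omega t}}
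=\xi_\lambda+(1-|\xi_\lambda|^2)\sum_{j\geq1}(-\bar\xi_\lambda)^{j-1}e^{ij\omega t},
\qquad
\sigma'=\omega\,\frac{1-|\xi_\lambda|^2}{|1+\bar\xi_\lambda e^{i\omega t}|^2}+O(1).
\end{align*}
As $M\to\infty$, the controls $e^{i\sigma}$ converge weakly to $\xi_\lambda$, uniformly on $D$. For large $M$ we have $\sigma'>0$. Also $\sigma=\omega t$ near $0$ and $1$, so $v=\rho\sigma'$ extends to a smooth speed.

Solve (\ref{frames}) with the control $e^{i\sigma}$. Then $N=\cos\sigma\,E_1+\sin\sigma\,E_2$ and $T=N\times B$ satisfy $T'=\sigma'N$ and $N'=-\sigma'T+bB$. These are the equations (\ref{frenet}) for the speed $v$. Moreover,
\begin{align*}
N(0)=E_1(0),\qquad N(1)=\cos\alpha\,E_1(1)+\sin\alpha\,E_2(1).
\end{align*}
Thus the value of $(c;N,B\times N,B)$ at time $1$ is uniformly close to $G(\lambda,\alpha)$.

Fix a large $M$. Add to all of these speeds the same small multiple of a continuous, periodic, nowhere differentiable function. The final state remains a continuous function on $D$ that is uniformly close to $G$. So it equals the initial state at some point of $D$.
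\end{proof}

\begin{lemma}\label{lem:simple}
If $\Gamma[\phi,v_0]$ is closed and $v_0$ is nowhere differentiable, then $\Gamma[\phi,v]$ is a simple closed curve for some smooth speed $v$.
\end{lemma}

\begin{proof}
Let $F_v(t)$ be the rigid motion given by $(\gamma;\bT,\bN,\bB)$, and put $F_v(s,t)=F_v(s)^{-1}F_v(t)$. This depends only on the restriction of $v$ to $[s,t]$. We claim that, for $s<t$, the map $v\mapsto F_v(s,t)$ has a surjective derivative at $v_0$, using only smooth variations supported in $(s,t)$.

By (\ref{frenet}), changing $v$ adds a rotation about the line $c+\R\bB$. Suppose that a functional (\ref{wrench}) annihilates these rotations on $(s,t)$, and pass to a subinterval on which $bq\neq0$. There $\langle K(o),\bB\rangle=0$. Differentiating once gives $\langle K(o),\bN\rangle=0$, and differentiating again gives
\begin{align*}
v_0\,\langle K(o),\bT\rangle=\rho q\,\langle f\times\bB,\bN\rangle.
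\end{align*}
Every factor other than $v_0$ is $C^1$. Since $v_0$ is nowhere differentiable, $\langle K(o),\bT\rangle=0$. Hence $K(o)\equiv0$ and $f\times\bB\equiv0$ on the subinterval. As $\bB'\neq0$, we get $f=0$ and then $K=0$. This proves the claim.

The speeds near $v_0$ are uniformly bounded. So there is a $\delta\in(0,1/2)$ such that their filaments are injective on all parameter intervals of length $\delta$. Let $\mc Z$ be the compact set of pairs $(s,t)$ with $0\leq s\leq1$ and $\delta\leq t-s\leq1-\delta$. Apply the claim on $(s,t)$ and on $(t,s+1)$. It shows that
\begin{align*}
v\mapsto\big(F_v(s,s+1),\ \text{the translation part of }F_v(s,t)\big)
\end{align*}
has rank $9$ at $v_0$ for each $(s,t)\in\mc Z$. By compactness, there is a finite-dimensional space $\mc S$ of smooth periodic functions such that this remains true on a neighborhood of $v_0$ in $v_0+\mc S$, for all $(s,t)$ near $\mc Z$.

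In this neighborhood, the speeds with closed filaments form a manifold $\mc M$ of dimension $\dim\mc S-6$. The triples $(v,s,t)$ with $v\in\mc M$ and $\gamma(s)=\gamma(t)$ form a $C^1$ manifold of dimension $\dim\mc S+2-9$. Its projection has measure zero in $\mc M$, so some $v_1\in\mc M$ has a simple filament.

Finally, approximate $v_1$ uniformly by a smooth speed. By the implicit function theorem, adding a small element of $\mc S$ closes the filament again. The result is $C^1$-close to $\Gamma[\phi,v_1]$, so it is simple.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Part 1 follows from Lemmas \ref{lem:close} and \ref{lem:simple}. If a filament is closed, then $(\bB,\bN)$ is a relaxed loop with $|\bN|=1$, which proves part 2. Part 3 is Lemma \ref{lem:dual}.

For the last assertion, note first that the set $\{\mu<1\}$ is open. Indeed, a small change of $(\rho,b)$ changes $G$ uniformly little. Brouwer's theorem then gives a nearby relaxed loop with $|N|\leq m<1$.

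Let $\mc O$ be a nonempty open set of admissible curves. We must find a nonempty open subset on which $\mu\neq1$, and we may assume that $\mu\geq1$ on $\mc O$. The conditions $\int\rho b\neq0$ and $\int b\notin2\pi\Z$ define an open subset of $\mc O$. It is nonempty, since we can add a small constant to $b$. Suppose that $\mu=1$ at one of its points. By Lemma \ref{lem:three} and weak compactness, there is a pair $(B,N)\in\mc V_3$ with $|B|\equiv1$ and $|N|\leq1$. Here $B$ is not constant, because $\int\rho b\neq0$.

Let $L$ be the span of the values of $B$. For $\lambda\geq1$, consider the linear map
\begin{align*}
\tilde\rho\mapsto\int(\lambda^{-1}\tilde\rho\,'N+\lambda\tilde\rho\,bB)\in L
\end{align*}
on smooth periodic functions. At $\lambda=1$ it sends $\rho$ to zero, and it is onto. Otherwise some nonzero component $(\beta,\nu)$ of $(B,N)$ would satisfy $\nu'=b\beta$ and $\beta'=-b\nu$ on the circle. Then $\nu+i\beta$ would be a nonzero periodic multiple of $e^{-i\theta}$, although $\int b\notin2\pi\Z$.

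So, for $\lambda$ slightly above $1$, the map vanishes at some $\tilde\rho$ close to $\rho$. Then $(B,N/\lambda)$ is a relaxed loop for the data $(\tilde\rho,\lambda b)\in\mc O$. These data have $\mu\leq1/\lambda<1$, which is a contradiction.
\end{proof}

\subsection{Discussion}

Replacing a short vector by a rapidly turning unit vector is the basic step of convex integration. The use of a degree argument to restore exact closure goes back to Gluck \cite{gluck}, and the two ideas are combined in \cite{raffaelli}.

\section{Signed areas and anchors}\label{sec:anchor}

This section proves Theorem \ref{thm:2}, so $\phi$ is periodic throughout. Let $\mc W$ be the space of continuous periodic real functions $w$ with $\int w=0$ and $\int w\phi=0$. For $w\in\mc W$ and $p\in\C$, set
\begin{align*}
y(t)=\int_0^tw,\qquad Y_p(t)=\int_0^tw(\phi-p),\qquad A_p(w)=\int\det(Y_p,Y_p').
\end{align*}
Thus $A_p(w)$ is twice the signed area of the closed curve $Y_p$. Since $Y_p=Y_0-py$, integration by parts gives
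\begin{align}
A_p(w)=A_0(w)-2\det\Big(p,\int yY_0'\Big)=A_0(w)+\det\Big(p,\int y^2\phi'\Big).\label{affine}
\end{align}
Using the polar form (\ref{polar}), write $Y_p=(h^*-ih)e^{i\vartheta}$ with $h$ and $h^*$ real. Then
\begin{align}
h'=\vartheta'h^*,\qquad (h^*)'+\vartheta'h=wr,\qquad A_p(w)=\int h\,wr=\int\big(h^2-(h^*)^2\big)\vartheta'.\label{support}
\end{align}

\begin{lemma}\label{lem:sign}
Suppose that $\vartheta$ is increasing.
\begin{enumerate}
\item If $p$ is an anchor, then $A_p\leq0$ on $\mc W$, and the zeros of $A_p$ span a space of dimension at most one.
\item If $p$ is not an anchor, then $A_p(w)>0$ for some $w\in\mc W$.
\end{enumerate}
If $\vartheta$ is decreasing, then the same statements hold for $-A_p$.
\end{lemma}

\begin{proof}
The last sentence follows by complex conjugation, so let $\vartheta$ be increasing. We denote $d/d\vartheta$ by a dot. By (\ref{support}), $h$ is a $C^1$ function of $\vartheta$ with $\dot h=h^*$ and $h(\vartheta+k\pi)=(-1)^kh(\vartheta)$. Also $A_p(w)=\mc A(h,h)$, where
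\begin{align*}
\mc A(h_1,h_2)=\int_0^{k\pi}(h_1h_2-\dot h_1\dot h_2)\,d\vartheta.
\end{align*}
If $h$ is a combination of $\cos\vartheta$ and $\sin\vartheta$, then $Y_p$ is constant, and so $w=0$. When $r$ has no zeros, we take $r>0$.

\emph{Part 1.} If $k=1$, then $h$ has only odd frequencies. Hence $\mc A(h,h)\leq0$, with equality only if $w=0$.

If $k=2$, then (\ref{area}) says that $\dot H\in L^2$ and $\mc A(H,H)\geq0$. Integration by parts gives
\begin{align*}
0=\int w=\int H\big((h^*)'+\vartheta'h\big)=\mc A(H,h).
\end{align*}
Since $H>0$, we may write $h=\lambda H+h_0$, where $h_0$ has mean zero in $\vartheta$. By Wirtinger's inequality,
\begin{align*}
\mc A(h,h)=\mc A(h_0,h_0)-\lambda^2\mc A(H,H)\leq0.
\end{align*}
Equality forces $h\in\mathrm{span}\{H,\cos\vartheta,\sin\vartheta\}$. The linear map that sends $w$ to the class of $h$ modulo $\cos\vartheta$ and $\sin\vartheta$ is injective, so the bound on the dimension follows.

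\emph{Part 2.} Now $k\geq2$. Let $h$ be any smooth function with $h(\vartheta+k\pi)=(-1)^kh(\vartheta)$. Then $Y=(\dot h-ih)e^{i\vartheta}$ is a closed curve with $Y'=Fe^{i\vartheta}$, where $F=(h+\ddot h)\vartheta'$. It has $\int\det(Y,Y')=\mc A(h,h)$.

Suppose first that $r$ has a zero. Let $\mc F$ be the space of real $F\in L^1([0,1])$ with $\int Fe^{i\vartheta}=0$. The signed area of $t\mapsto\int_0^tFe^{i\vartheta}$ is continuous on $\mc F$. It takes a positive value, as we see from $h=1$ when $k$ is even and from $h=\cos(\vartheta/k)$ when $k$ is odd. So it suffices to show that $r\mc W$ is dense in $\mc F$. If $g\in L^\infty$ annihilates $r\mc W$, then $gr=C_0+r\langle C,e^{i\vartheta}\rangle$ almost everywhere, for some $C_0\in\R$ and $C\in\C$. Since $g$ is bounded and $r$ has a zero, $C_0=0$. Thus $g=\langle C,e^{i\vartheta}\rangle$ annihilates $\mc F$, and density follows.

Suppose next that $r$ has no zeros, so that $k$ is even. With $H=1/r$, the function $w=F/r$ lies in $\mc W$ exactly when
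\begin{align}
\int_0^{k\pi}H(h+\ddot h)\,d\vartheta=0.\label{one}
\end{align}
If $k\geq4$, then $\mc A$ is positive definite on $\mathrm{span}\{1,\cos(2\vartheta/k)\}$, and this plane contains a nonzero solution of (\ref{one}). If $k=2$, then (\ref{area}) fails. So some symmetric partial sum $H_n$ of the Fourier series of $H$ has $\mc A(H_n,H_n)<0$. Put
\begin{align*}
h=1-\frac{\mc A(H_n,1)}{\mc A(H_n,H_n)}\,H_n.
\end{align*}
The left side of (\ref{one}) equals $\mc A(H_n,h)=0$, and $\mc A(h,h)=2\pi-\mc A(H_n,1)^2/\mc A(H_n,H_n)>0$.
\end{proof}

\begin{lemma}\label{lem:separate}
If $\phi$ has no anchor, then there are $w_1,\dots,w_n\in\mc W$ and a smooth periodic $s>0$ such that, with $y=(y_1,\dots,y_n)$,
\begin{align}
\sum_jA_0(w_j)=\int s\det(\phi,\phi'),\qquad \int(s+|y|^2)\phi'=0.\label{balance}
\end{align}
\end{lemma}

\begin{proof}
In $\R\times\C$, put $X(t)=(\det(\phi,\phi'),\phi')$ and $Q(w)=(A_0(w),-\int y^2\phi')$. The functional $\ell_p(x_0,x)=x_0-\det(p,x)$ satisfies
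\begin{align*}
\ell_p(X)=\det(\phi-p,\phi')=r^2\vartheta',\qquad \ell_p(Q(w))=A_p(w),
\end{align*}
where the second identity is (\ref{affine}).

Let $\ell$ be a nonzero linear functional with $\ell(X(t))\geq0$ for all $t$. If $\ell$ did not involve $x_0$, then $\int\ell(X)=0$ would force $\ell(X)\equiv0$, and $\phi$ would lie in a line. So $\ell$ is a positive multiple of $\pm\ell_p$ for some $p$, with $\pm\vartheta$ increasing. In particular $\ell(X)\not\equiv0$, and Lemma \ref{lem:sign} gives $\ell(Q(w))>0$ for some $w$.

The first of these conclusions shows that the vectors $X(t)$ span $\R\times\C$. Hence the convex cone $\{\int sX:s>0\text{ smooth and periodic}\}$ is open. The second shows that no hyperplane separates this cone from the convex cone of finite sums $\sum_jQ(w_j)$. So the two cones meet, and this is (\ref{balance}).
\end{proof}

\begin{lemma}\label{lem:improve}
If (\ref{balance}) holds with $s>0$, then $\mu(\phi)<1$.
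\end{lemma}

\begin{proof}
We perturb the relaxed loop $(e^{i\theta},-ie^{i\theta})$ in $\C$ into $n$ further dimensions. Let $w=(w_1,\dots,w_n)$ and $Y_0(t)=\int_0^tw\phi\in\C^n$. Define periodic maps $\beta,\nu$ into $\R^n$ by $\nu+i\beta=-e^{-i\theta}Y_0$. Then
\begin{align}
\beta'=-b\nu,\qquad \nu'=b\beta-w/\rho,\qquad z'=a\nu+\rho b\beta\quad\text{for }z=y+\rho\nu.\label{extra}
\end{align}
Thus $(\beta,\nu)\in\mc V_n$. By (\ref{support}), $\sum_jA_0(w_j)=\int b(|\beta|^2-|\nu|^2)$. Put
\begin{align*}
\eta=\tfrac12\big(|\beta|^2-|\nu|^2-s/\rho^2\big),\qquad \psi(t)=\int_0^tb\eta.
\end{align*}
Since $\det(\phi,\phi')=b/\rho^2$, the first equation of (\ref{balance}) says that $\psi$ is periodic. For small $\eps$, let $\chi=\sqrt{1-\eps|\beta|^2}$ and
\begin{align*}
B_\eps=\chi e^{i(\theta+\eps\psi)},\qquad
N_\eps=-\Big(\frac{\eps\langle\beta,\nu\rangle}{\chi}+i\chi(1+\eps\eta)\Big)e^{i(\theta+\eps\psi)}.
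\end{align*}
When $\eps>0$, the periodic maps $B=(B_\eps,\sqrt\eps\,\beta)$ and $N=(N_\eps,\sqrt\eps\,\nu)$ into $\C\times\R^n$ satisfy
\begin{align}
|B|\equiv1,\qquad B'=-bN,\qquad |N|^2=1-\eps s/\rho^2+O(\eps^2),\label{short}
\end{align}
and $B$ is not constant. It remains to arrange that $\Delta(\eps)=\int(aN_\eps+\rho bB_\eps)$ vanishes.

We have $\Delta(0)=-i\int(\rho e^{i\theta})'=0$. The terms of $\Delta'(0)$ that contain $\psi$ add up to $\int\psi(\rho e^{i\theta})'=-\int\rho b\eta e^{i\theta}$. Combining this with the other terms gives
\begin{align}
\Delta'(0)=\frac12\int e^{i\theta}(\rho b+ia)\big(|\nu|^2+s/\rho^2\big)-\int e^{i\theta}\langle\beta,z'\rangle.\label{first}
\end{align}
In the first integral, $e^{i\theta}(\rho b+ia)=-i\rho^2\phi'$. For the second, note that $ie^{i\theta}\beta=(y\phi-Y_0)-z\phi$ and $(y\phi-Y_0)'=y\phi'$. Integration by parts gives
\begin{align*}
i\int e^{i\theta}\langle\beta,z'\rangle=\int\Big(\frac12|z|^2-\langle y,z\rangle\Big)\phi'=\frac12\int\big(\rho^2|\nu|^2-|y|^2\big)\phi'.
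\end{align*}
Substituting into (\ref{first}), we obtain
\begin{align*}
\Delta'(0)=-\frac i2\int(s+|y|^2)\phi'.
\end{align*}
So far we have used only the first equation of (\ref{balance}). The second says that $\Delta'(0)=0$.

As in Lemma \ref{lem:separate}, the vectors $X(t)$ span $\R\times\C$. Choose smooth periodic $s_1,s_2$ with $\int s_1X=(0,1)$ and $\int s_2X=(0,i)$, and replace $s$ by $s+\lambda_1s_1+\lambda_2s_2$. This preserves the first equation of (\ref{balance}). The quotient $\Delta(\eps)/\eps$ extends to a smooth function of $(\eps,\lambda_1,\lambda_2)$, which equals $-\frac i2(\lambda_1+i\lambda_2)$ at $\eps=0$. By the implicit function theorem, it vanishes at some $\lambda_1,\lambda_2=O(\eps)$. For small $\eps>0$ we obtain a relaxed loop, and (\ref{short}) gives $\Vert N\Vert_{L^\infty}<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
If $\phi$ has no anchor, then $\mu(\phi)<1$ by Lemmas \ref{lem:separate} and \ref{lem:improve}. So statement 3 implies statement 2 by Theorem \ref{thm:1}. Statement 2 clearly implies statement 1.

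Suppose that $\gamma=\Gamma[\phi,v]$ is closed. Its Frenet frame and $e^{i\theta}$ are periodic, so $\bN_1$ and $\bN_2$ are periodic. By (\ref{bishop}), the three coordinates $w_1,w_2,w_3$ of $\gamma'$ lie in $\mc W$. Up to additive constants, the associated functions $y$ and $Y_0$ are the coordinates of $\gamma$ and of $-(\bN_1+i\bN_2)$. Therefore
\begin{align*}
\sum_jA_0(w_j)=\int\big(\langle\bN_1,\bN_2'\rangle-\langle\bN_2,\bN_1'\rangle\big)=0,
\qquad
\int\langle\gamma,\bN_l'\rangle=-\int\langle\gamma',\bN_l\rangle=0\quad(l=1,2).
\end{align*}
By (\ref{affine}), it follows that $\sum_jA_p(w_j)=0$ for every $p\in\C$.

If $p$ were an anchor, then Lemma \ref{lem:sign} would force each $A_p(w_j)$ to vanish and the $w_j$ to be multiples of one function. Then $\gamma$ would lie in a line, which is impossible for a closed curve with positive speed. So statement 1 implies statement 3.
\end{proof}

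\subsection{Discussion}

When $\phi$ is convex and $p$ is an interior point, part 1 of Lemma \ref{lem:sign} is Minkowski's inequality for mixed areas. Our argument there is its classical Fourier proof \cite{groemer}. The link to space curves is the identity $\sum_jA_p(w_j)=0$, and Theorem \ref{thm:2} shows that for periodic admissible $\phi$ this identity accounts for every obstruction.

\section{Closing the filaments of Andrews plots}\label{sec:andrews}

In complex notation, the optimally smooth map selected in \cite{strawn} sends a data point with principal component scores $x\in\R^d$ to
\begin{align*}
\Phi[x](t)=f(e^{2\pi it}),\qquad f(z)=\sqrt2\sum_{j=1}^dx_je^{i\pi j^2/(2d)}z^j.
\end{align*}
If $x\neq0$, then the maximum principle shows that this analytic curve does not lie in a line. So it is admissible whenever it avoids the origin.

\begin{corollary}\label{cor:andrews}
If $\Phi[x]$ avoids the origin and is not injective on $[0,1)$, then $\Gamma[\Phi[x],v]$ is a simple closed curve for some smooth speed $v$.
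\end{corollary}

\begin{proof}
We show that an anchor $p$ forces injectivity. This is clear in case (b). In case (a), distinct parameters give distinct lines through $p$, so only $p$ itself could be visited twice. By the argument principle, $k$ is twice the number of zeros of $f-p$ in the open unit disk plus the number on the unit circle. Since $|k|=1$, there is exactly one zero on the circle.
\end{proof}

\begin{example}
Let $d=2$ and $|x_1|\neq|x_2|$, so that $\Phi[x]$ avoids the origin. Then $\Phi[x]$ is closable exactly when $|x_2|>|x_1|/2$. If $x_1=0$, then the curve is a doubly covered circle and Corollary \ref{cor:andrews} applies. Otherwise we shift the parameter and multiply by a constant to obtain $f(z)=z+\lambda z^2$ with $\lambda=|x_2/x_1|$. If $\lambda>1/2$, then there are distinct unit complex numbers with sum $-1/\lambda$, and $f$ takes the same value at both. If $\lambda\leq1/2$, then take $p=f(1)$. Since $f(z)-p=(z-1)(1+\lambda+\lambda z)$, we have $k=1$ and
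\begin{align*}
\frac{\vartheta'}{2\pi}=\frac12+\mathrm{Re}\,\frac{\lambda z}{1+\lambda+\lambda z}\geq\frac12-\lambda\geq0.
\end{align*}
So $p$ is an anchor.
\end{example}

\section{Conclusions}\label{sec:conclusion}

We end with the limits of these results and the questions that they raise.

\paragraph{Fixed speed and clutter.} We do not solve the closed curve problem at a prescribed speed, although our obstructions apply at every speed. The filaments built in Lemma \ref{lem:close} may wind many times, and reparameterization does not preserve the $L^2$ isometry of an Andrews plot. For visualization, one would want the closing speed of least total curvature.

\paragraph{The borderline case.} When $\phi$ is not periodic, we leave the case $\mu(\phi)=1$ undecided. When $\phi$ is periodic, the relaxed loop $(e^{i\theta},-ie^{i\theta})$ shows that $\mu(\phi)\leq1$. Our results then show that equality holds exactly when $\phi$ has an anchor.

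\paragraph{Degenerate curves.} We have excluded curves through the origin, where the osculating circle degenerates. We have also excluded curves that have infinite-order contact with a line, and these include the normal developments of plane and spherical curves. A criterion for all continuous $\phi$ would contain both Theorem \ref{thm:2} and the theorem of Gluck and Dahlberg.

\paragraph{Knot types.} Lemma \ref{lem:simple} gives no control over the knot that the filament forms. We do not know which knots can share a given normal development.

\end{document}
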